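\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\ZZ{{\mathbb Z}}
\def\PP{{\mathbb P}}
\def\G{{\mathcal G}}
\def\F{{\mathcal F}}
\def\B{{\mathcal B}}
\def\T{{\mathcal T}}
\def\tr{\operatorname{tr}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\begin{document}
\title{A sharp uncertainty principle for point-masses and Gaussian sums\\ without separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the problem of counting point-masses when some are seen directly and others through a lens, we prove that the Donoho--Stark inequality holds, with its usual constant, for sums of Gaussians with arbitrary centers and frequencies. In every dimension, the correlation between a sum of $L$ Gaussians of one shape and a sum of $M$ Gaussians of another is at most $\sqrt{LM}\,\kappa$, where $\kappa$ is the largest correlation between single Gaussians of these shapes. No separation, density or coefficient bound is assumed, and the factor $\sqrt{LM}$ is best possible. As a consequence, a convex program stably splits exponentially weighted Hermite moments into the contributions of known fractional Fourier domains, provided that there are fewer than $1/(4\kappa)$ point-masses in all. We also prove an exact counterpart: if $L$ point-masses and $M$ plane waves in $\RR^q$ have the same Hermite moments up to degree $2m$, and the moment of degree zero does not vanish, then $LM\ge\binom{m+q}{q}$.
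\end{abstract}

\section{Introduction}\label{intsect}

A star in a telescope, or a cell under a microscope, appears as a point only when it is in focus. In the Fourier plane of a thin lens its field is a plane wave, and in the planes between it is a chirp. A recorded field may contain sources of all these kinds, and they have to be sorted before they can be counted.

Chui and Mhaskar \cite{CM} observed that Hermite moments treat the two extreme cases alike. The measure and the exponential sum
\begin{equation}\label{ideal}
\tau=\sum_{\ell=1}^L a_\ell\delta_{x_\ell},\qquad f(x)=\sum_{j=1}^M b_j\exp(-i\xi_j\cdot x)
\end{equation}
have moments of the same form, up to known factors. One thresholding procedure therefore locates the $x_\ell$ or the $\xi_j$, in any dimension $q$. That procedure assumes that the data come from a single, known domain and that the points are well separated. As noted in \cite{CM}, however, the points of interest may lie extremely close together. The objective of this paper is to decide when the moments themselves distinguish $\tau$ from $f$, and when the moments of $\tau+f$ can be split into their two parts, \emph{if nothing is known except the number of terms}.

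On a finite grid the answer is classical. If $u$ has $L$ terms in one orthonormal basis, $v$ has $M$ terms in another, and $\kappa$ is the largest modulus of an inner product between the two bases, then
\begin{equation}\label{DS}
|\langle u,v\rangle|\le\sqrt{LM}\,\kappa\,\|u\|\,\|v\|.
\end{equation}
This gives the uncertainty principles of Donoho and Stark \cite{DS} and of Elad and Bruckstein \cite{EB}, which underlie the separation of spikes from sinusoids by convex programming \cite{DH,DET}. The proof of \eqref{DS} bounds the coefficients of $u$ by $\|u\|$. Off the grid no such bound exists, since nearby terms with huge coefficients can almost cancel; see \cite{DB} for recent estimates in several variables. Accordingly, the extension of the uncertainty principle to redundant dictionaries in \cite{KDB} becomes vacuous when atoms of the same dictionary are nearly parallel. Likewise, the off-grid demixing theorem of \cite{FTWZ} assumes separated frequencies and keeps the spikes on a grid.

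We prove that \eqref{DS} nevertheless holds \emph{without any loss} when the two bases are replaced by the continuous families of all time-frequency shifts of two Gaussians (Theorem~\ref{maintheo}). Give the Hermite moment of index $k$ the weight $\exp(-|k|/n^2)$, so that about $n^{2q}$ moments are in effect used. Then the moments of any $\tau$ and $f$ as in \eqref{ideal} have squared correlation at most
$$
LM\tanh^q(n^{-2})\le LM/n^{2q}.
$$
The constant is asymptotically attained as $n\to\infty$, and the correlation can be close to $1$ once $LM$ is a large multiple of $n^{2q}$ (Theorem~\ref{hermtheo}). An algebraic argument gives a product bound of the same order for finitely many exact moments (Theorem~\ref{exacttheo}). The resulting computational scheme attaches a weighted Hankel matrix to each domain and minimizes the sum of their trace norms (Theorem~\ref{splittheo}). For exact data with few enough masses, the ranks of the optimal matrices count the masses and their ranges locate them.

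Several ingredients are known. Separation-free bounds for a \emph{single} exponential sum include the Nikolskii inequalities of Borwein and Erd\'elyi \cite{BE}. The closest precursor of Theorem~\ref{maintheo} known to us is Vyb\'iral's variant of the Schur product theorem \cite{V}, with its applications to quadrature in \cite{HKNV}. There a sum of $L$ kernels is compared with one fixed functional, by writing the kernel as a square. Our Hankel matrices are those of the Hankel forms on the Fock space \cite{JPR}. Their ranks, and those of closely related matrices, are used in quantum optics to bound the number of coherent states in a superposition \cite{VS,CC,RS}. Trace norm minimization of Hankel matrices is an established tool \cite{ChenChi}. The new step allows \emph{both} functions to be arbitrary sparse sums: we write their inner product as a four-linear form that becomes unitary when its arguments are regrouped. A related regrouping connects beam splitters with parametric amplifiers \cite{CJ}. As for Theorem~\ref{exacttheo}, its case $M=1$ is the classical lower bound for cubature formulas \cite{Stroud}, and for $q=1$ a bound of the same order follows from the Wronskian method \cite{VvdP}.

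The problem is formulated in Section~\ref{problemsect} and the results are stated in Section~\ref{mainsect}. Section~\ref{backsect} contains background material and the key lemma, and Section~\ref{pfsect} contains the proofs of the theorems. Section~\ref{applsect} applies them to finitely many moments, and Section~\ref{remarksect} records some limitations.

\section{Problem statement}\label{problemsect}

Let $q\ge1$. We use multi-index notation, with $|k|=k_1+\dots+k_q$ for $k\in\ZZ_+^q$. The product $z\cdot w=\sum z_jw_j$ is bilinear on $\CC^q$, and inner products $\langle\cdot,\cdot\rangle$ are linear in the first argument. The orthonormal Hermite functions $\psi_k$ are given by
\begin{equation}\label{genfun}
\sum_{k\in\ZZ_+^q}\psi_k(x)\frac{z^k}{\sqrt{k!}}=\pi^{-q/4}\exp\Big(-\frac{x\cdot x}2+\sqrt2\,x\cdot z-\frac{z\cdot z}2\Big),\qquad x,z\in\CC^q .
\end{equation}
The fractional Fourier transform of angle $\theta\in\RR$ multiplies $\psi_k$ by $e^{-i\theta|k|}$. Thus a finite complex measure $\tau$, seen in the domain of angle $\theta$, has the Hermite moments
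\begin{equation}\label{moments}
\hat\tau_\theta(k)=e^{-i\theta|k|}\int\psi_k\,d\tau,\qquad k\in\ZZ^q_+.
\end{equation}
The angle $\theta=0$ gives the moments of $\tau$ itself. The moments of $f$ in \eqref{ideal} are those of $(2\pi)^{q/2}\sum b_j\delta_{\xi_j}$ at the angle $\theta=\pi/2$. We call $\tau$ \emph{$L$-atomic} if it is a complex linear combination of at most $L$ Dirac measures. Unless stated otherwise, their locations may be any points of $\CC^q$, so that real exponential sums are included.

For $t>0$ and a sequence $y=(y_k)$, put
\begin{equation}\label{Tdef}
\T_ty=\sum_ke^{-t|k|/2}y_k\psi_k,\qquad \langle y,y'\rangle_t=\langle \T_ty,\T_ty'\rangle_{L^2}=\sum_ke^{-t|k|}y_k\overline{y_k'},\qquad \|y\|_t^2=\langle y,y\rangle_t.
\end{equation}
With $t=n^{-2}$, the operator $n^{-q}\T_t$ is the point-mass isolation operator of \cite{CM}, with a Gaussian filter in place of a compactly supported one. The norm $\|\cdot\|_t$ is invariant under all fractional Fourier transforms.

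Our data have the form
\begin{equation}\label{data}
y_k=\sum_{j=1}^J\widehat{(\tau_j)}_{\theta_j}(k)+\epsilon_k,
\end{equation}
where the angles $\theta_j$ are known, the atomic measures $\tau_j$ are unknown, and $\epsilon_k$ is a perturbation. The problem is to recover the moments of each $\tau_j$, with an error bound that depends on neither the locations nor the coefficients.

\section{Main results}\label{mainsect}

\begin{definition}\label{maindef}
A \textbf{shape} is a complex symmetric $q\times q$ matrix $A$ whose real part is positive definite. The class $\G_L(A)$ consists of the \textbf{Gaussian sums}
$$
u(x)=\sum_{\ell=1}^La_\ell\exp\big(-\tfrac12x\cdot Ax+\zeta_\ell\cdot x\big),\qquad a_\ell\in\CC,\ \zeta_\ell\in\CC^q .
$$
With $R_A=(\re A)^{1/2}$, the functions $\psi_k^A(x)=(\det R_A)^{1/2}\psi_k(R_Ax)\exp(-\frac i2x\cdot(\im A)x)$ form an orthonormal basis of $L^2(\RR^q)$. The \textbf{coherence} of two shapes is
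$$
\kappa(A,B)=|\langle\psi_0^A,\psi_0^B\rangle|=\frac{\big(\det(2\re A)\det(2\re B)\big)^{1/4}}{|\det(A+\bar B)|^{1/2}}.
$$
The \textbf{Hankel matrix} of $u\in L^2(\RR^q)$ for the shape $A$ is
$$
H_Au=\left[\,2^{-|j+k|/2}\binom{j+k}{j}^{1/2}\langle u,\psi^A_{j+k}\rangle\right]_{j,k\in\ZZ_+^q}.
$$
\end{definition}

The terms of a sum in $\G_L(A)$ are multiples of arbitrary time-frequency shifts of $\psi_0^A$. For a matrix $X$, we write $s_1(X)\ge s_2(X)\ge\cdots$ for its singular values and $\|X\|_*=\sum s_i(X)$ for its trace norm. The unmarked norm of a function is its $L^2$ norm.

\begin{theorem}\label{maintheo}
Let $q\ge 1$, and let $A$ and $B$ be shapes.
\begin{enumerate}
\item[{\rm(a)}] Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the span of any $L$ elements of $\G_1(A)$ and the span of any $M$ elements of $\G_1(B)$, respectively. Then
\begin{equation}\label{traceineq}
\tr(\Pi\Pi')\le LM\,\kappa(A,B)^2 .
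\end{equation}
In particular,
\begin{equation}\label{mainineq}
|\langle u,v\rangle|\le\sqrt{LM}\,\kappa(A,B)\,\|u\|\,\|v\|,\qquad u\in\G_L(A),\ v\in\G_M(B).
\end{equation}
\item[{\rm(b)}] If $u,v\in L^2(\RR^q)$ and the matrices $H_Au$, $H_Bv$ are of trace class, then
\begin{equation}\label{nucineq}
|\langle u,v\rangle|\le\kappa(A,B)\,\|H_Au\|_*\,\|H_Bv\|_* .
\end{equation}
\end{enumerate}
\end{theorem}

The case $L=M=1$ shows that $\kappa(A,B)$ is the largest correlation between single terms, so \eqref{mainineq} has exactly the form \eqref{DS}. The next theorem specializes it to Hermite moments, and shows that the factor $\sqrt{LM}$ cannot be lowered for any $q$, $L$, $M$. Put
\begin{equation}\label{kappat}
\kappa_t(\theta)=\Big(1+\frac{\sin^2\theta}{\sinh^2t}\Big)^{-q/4},\qquad\text{so that}\quad\kappa_t(\pi/2)^2=\tanh^qt .
\end{equation}

\begin{theorem}\label{hermtheo}
\begin{enumerate}
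\item[{\rm(a)}] If $\tau$ is $L$-atomic and $\sigma$ is $M$-atomic, then for all $t>0$ and $\theta,\phi\in\RR$,
\begin{equation}\label{hermineq}
|\langle\hat\tau_\theta,\hat\sigma_\phi\rangle_t|\le\sqrt{LM}\,\kappa_t(\theta-\phi)\,\|\hat\tau_\theta\|_t\,\|\hat\sigma_\phi\|_t .
\end{equation}
\item[{\rm(b)}] Let $\theta=0$ and $\phi=\pi/2$. For all $q,L,M\ge1$ there are positive measures $\tau$, $\sigma$ on $\RR^q$, with $L$ and $M$ atoms, for which the ratio of the two sides of \eqref{hermineq} tends to $1$ as $t\to0$.
\item[{\rm(c)}] For $0<\epsilon<1$ there is $C=C(q,\epsilon)$ with the following property. If $0<t\le1$ and $\sqrt t\le h\le1/\sqrt t$, then there are nonzero positive measures $\tau$, $\sigma$ on $\RR^q$, with $L\le C(h\sqrt t)^{-q}$ and $M\le C(h/\sqrt t)^q$ atoms, such that $\|\hat\tau_0-\hat\sigma_{\pi/2}\|_t\le\epsilon\|\hat\tau_0\|_t$. In particular, $LM\le C^2t^{-q}$.
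\end{enumerate}
\end{theorem}

The norm in \eqref{hermineq} involves all the moments. Our third theorem uses only finitely many and assumes nothing about the others.

\begin{theorem}\label{exacttheo}
Let $m,d\ge0$ be integers and $\theta-\phi\notin\pi\ZZ$. Let $\tau$ be $L$-atomic and $\sigma$ be $M$-atomic. Suppose that $\hat\tau_\theta(k)=\hat\sigma_\phi(k)$ for all $|k|\le2m+d$, and that this common value is nonzero for some $k$ with $|k|\le d$. Then
\begin{equation}\label{exactineq}
LM\ge\binom{m+q}{q}.
\end{equation}
For $\theta=0$, $\phi=\pi/2$, $d=0$ and each $j=0,\dots,q$, the hypotheses can be met with $L=(m+1)^j$ and $M=(m+1)^{q-j}$. In this case \eqref{exactineq} is therefore attained when $q=1$, and is sharp up to a factor $q!$ in general.
\end{theorem}

Finally, the splitting can be carried out by convex programming.

\begin{theorem}\label{splittheo}
Let $A_1,\dots,A_J$ be shapes with $\kappa(A_i,A_j)\le\kappa$ for $i\ne j$. Let $L_1,\dots,L_J\ge0$ be integers whose sum $L$ satisfies $4\kappa L<1$. Suppose that $Y,u_1,\dots,u_J\in L^2(\RR^q)$ satisfy
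$$
\Big\|Y-\sum_ju_j\Big\|\le\epsilon,\qquad E:=\sum_{j=1}^J\ \sum_{i>L_j}s_i(H_{A_j}u_j)<\infty .
$$
Then the problem
\begin{equation}\label{program}
\text{minimize }\ \sum_{j=1}^J\|H_{A_j}v_j\|_*\quad\text{subject to}\quad\Big\|Y-\sum_{j=1}^Jv_j\Big\|\le\epsilon
\end{equation}
has a solution, and every solution $(u_j^*)$ satisfies
\begin{equation}\label{splitbd}
\Big(\sum_{j=1}^J\|u_j^*-u_j\|^2\Big)^{1/2}\le\frac{2\epsilon+2\sqrt\kappa\,E}{1-2\sqrt{\kappa L}} .
\end{equation}
If $u_j\in\G_{L_j}(A_j)$ for every $j$, then $E=0$. If in addition $\epsilon=0$, the recovery is exact.
\end{theorem}

The program \eqref{program} does not use the numbers $L_j$. The dimension and the number of domains enter the hypothesis and the constants only through $\kappa$.

\section{Background}\label{backsect}

In Sub-Section~\ref{hermitesect} we identify weighted moments with Gaussian sums, and in Sub-Section~\ref{prelimsect} we prove the identity on which Theorem~\ref{maintheo} rests.

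\medskip
\noindent\textbf{Constant convention:} \textit{The letter $c$ denotes a positive constant that depends only on $q$ and may change from one occurrence to the next.}

\subsection{Hermite functions}\label{hermitesect}

The Mehler formula \cite[Section~6.1]{AAR} states that, for $w\in\CC$ with $|w|<1$ and $x,x'\in\CC^q$,
\begin{equation}\label{mehler}
K_w(x,x'):=\sum_kw^{|k|}\psi_k(x)\psi_k(x')=\big(\pi(1-w^2)\big)^{-q/2}\exp\left(\frac{4w\,x\cdot x'-(1+w^2)(x\cdot x+x'\cdot x')}{2(1-w^2)}\right).
\end{equation}
For real $x,x'$ and $w=e^{-t}$, it reads
\begin{equation}\label{mehlerreal}
K_{e^{-t}}(x,x')=b_t^2\,\varphi_t(x)\varphi_t(x')\exp\Big(-\frac{|x-x'|^2}{2\sinh t}\Big),
\end{equation}
where $b_t=(\pi(1-e^{-2t}))^{-q/4}$ and $\varphi_t(x)=\exp(-\frac12\tanh(t/2)|x|^2)$.

If $\tau=\delta_x$, then $\T_t\hat\tau_\theta=K_w(x,\cdot)$ with $w=e^{-t/2-i\theta}$. Hence \eqref{mehler} shows that
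\begin{equation}\label{dictionary}
\tau\text{ is $L$-atomic}\quad\Longrightarrow\quad\T_t\hat\tau_\theta\in\G_L(A_\theta),\qquad A_\theta:=\coth(t/2+i\theta)\,I .
\end{equation}
The function $K_w(0,\cdot)$ is a multiple of $\psi_0^{A_\theta}$, and $\langle K_w(0,\cdot),K_{w'}(0,\cdot)\rangle=K_{w\overline{w'}}(0,0)$. Therefore
\begin{equation}\label{kappacalc}
\kappa(A_\theta,A_\phi)=\left(\frac{1-e^{-2t}}{|1-e^{-2t-2i(\theta-\phi)}|}\right)^{q/2}=\kappa_t(\theta-\phi).
\end{equation}

\subsection{Preliminary results}\label{prelimsect}

On $\ell^2=\ell^2(\ZZ_+^q)$ we use the bilinear pairing $(f,g)=\sum f_kg_k$ as well as the inner product. For $\alpha\in\CC^q$, let $e_\alpha=(\alpha^k/\sqrt{k!})_k$. These vectors are linearly independent, they span a dense subspace of $\ell^2$, and
$$
(e_\alpha,e_\beta)=e^{\alpha\cdot\beta},\qquad\langle e_\alpha,e_\beta\rangle=e^{\alpha\cdot\bar\beta}.
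$$
We use the same notation on $\ell^2\otimes\ell^2=\ell^2(\ZZ_+^{2q})$, which is also the space of Hilbert--Schmidt matrices. There $e_\alpha\otimes e_\beta=e_{(\alpha,\beta)}$.

For a shape $A$, let $W_Af=\sum f_k\psi_k^A$. This is a unitary map from $\ell^2$ onto $L^2(\RR^q)$, and \eqref{genfun} gives
\begin{equation}\label{Wcoh}
W_Ae_\alpha(x)=\psi_0^A(x)\exp\big(\sqrt2\,x\cdot R_A\alpha-\alpha\cdot\alpha/2\big).
\end{equation}
Thus $\G_L(A)$ is the image under $W_A$ of the linear combinations of $L$ vectors $e_\alpha$.

Put $Hf=H_AW_Af$, which does not depend on $A$. Since $\sum_{j\le k}\binom kj=2^{|k|}$, the map $H:\ell^2\to\ell^2\otimes\ell^2$ is an isometry. The definition also gives
\begin{equation}\label{rankone}
He_\alpha=e_{\alpha/\sqrt2}\otimes e_{\alpha/\sqrt2}.
\end{equation}
In particular, $H_Au$ has rank at most $L$ when $u\in\G_L(A)$.

Given a unitary operator $\Gamma$ on $\ell^2\otimes\ell^2$, define
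\begin{equation}\label{Lambdadef}
\Lambda(f_1\otimes f_2,\;g_1\otimes g_2)=\big(f_1\otimes g_1,\;\Gamma(f_2\otimes g_2)\big).
\end{equation}
Note that the four vectors are grouped differently on the two sides. The right side is four-linear and is bounded by the product of the four norms. Since the trace class is the projective tensor product of $\ell^2$ with itself, $\Lambda$ extends to a bilinear form on matrices of trace class, with
\begin{equation}\label{Lambdabd}
|\Lambda(X,X')|\le\|X\|_*\|X'\|_* .
\end{equation}

\begin{lemma}\label{keylemma}
Let $A$ and $B$ be shapes, and let $\omega=\langle\psi_0^A,\psi_0^B\rangle$. There is a unitary operator $\Gamma$ on $\ell^2\otimes\ell^2$ for which the form \eqref{Lambdadef} satisfies
\begin{equation}\label{keyid}
\langle W_Af,W_B\bar g\rangle=\omega\,\Lambda(Hf,Hg)
\end{equation}
whenever $f,g\in\ell^2$ and $Hf$, $Hg$ are of trace class.
\end{lemma}

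\noindent\textsc{Proof.} Let $S=A+\bar B$, and let $R=[\,R_A\ \ R_B\,]$, a real $q\times2q$ matrix. The matrix $S$ is symmetric with positive definite real part, and
\begin{equation}\label{RR}
2RR^T=2\re A+2\re B=S+S^* .
\end{equation}
Let $\gamma=(\alpha,\beta)\in\CC^{2q}$. The function $\psi_0^A\overline{\psi_0^B}$ is a multiple of $\exp(-x\cdot Sx/2)$, and its integral is $\omega$. By \eqref{Wcoh} and the Gaussian integral,
\begin{equation}\label{gaussint}
\langle W_Ae_\alpha,W_B\overline{e_\beta}\rangle=e^{-\gamma\cdot\gamma/2}\int_{\RR^q}\psi_0^A(x)\overline{\psi_0^B(x)}\,e^{\sqrt2\,x\cdot R\gamma}\,dx=\omega\exp(\gamma\cdot U\gamma/2),
\end{equation}
where $U=2R^TS^{-1}R-I$. The matrix $U$ is unitary, because \eqref{RR} gives
$$
UU^*=2R^TS^{-1}(S+S^*)(S^*)^{-1}R-2R^T\big(S^{-1}+(S^*)^{-1}\big)R+I=I .
$$
Consequently, the map $e_\gamma\mapsto e_{U\gamma}$ preserves inner products and permutes a total set of vectors. It therefore extends to a unitary operator $\Gamma$. By \eqref{rankone} and \eqref{Lambdadef},
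$$
\Lambda(He_\alpha,He_\beta)=\big(e_{\gamma/\sqrt2},\,e_{U\gamma/\sqrt2}\big)=\exp(\gamma\cdot U\gamma/2).
$$
Comparison with \eqref{gaussint} proves \eqref{keyid} for $f=e_\alpha$ and $g=e_\beta$.

It remains to pass to general $f$ and $g$. Let $\mathbf 1_k$ denote the standard basis vectors of $\ell^2$. The matrix $H\mathbf 1_k$ has rank $\prod_i(k_i+1)$ and Hilbert--Schmidt norm $1$, so $\|H\mathbf 1_k\|_*\le\prod_i(k_i+1)^{1/2}$. Hence the series $He_\alpha=\sum_k\alpha^k(k!)^{-1/2}H\mathbf 1_k$ converges absolutely in trace norm. Comparing coefficients of $\alpha^j\beta^k$ gives \eqref{keyid} for all pairs of basis vectors.

Now let $D_\lambda=\operatorname{diag}(\lambda^{|k|})$, with $0<\lambda<1$. Absolute convergence gives \eqref{keyid} for $D_\lambda f$ and $D_\lambda g$. As $\lambda\to1$, the self-adjoint contractions $D_\lambda$ tend strongly to the identity. Thus $H(D_\lambda f)=D_\lambda(Hf)D_\lambda\to Hf$ in trace norm, and likewise for $g$. In view of \eqref{Lambdabd}, we may pass to the limit.\qed

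We shall also use Mirsky's inequality \cite{Mirsky}, which extends from finite matrices to the trace class by approximation:
\begin{equation}\label{mirsky}
\sum_i|s_i(X)-s_i(X')|\le\|X-X'\|_* .
\end{equation}

\section{Proofs of the theorems}\label{pfsect}

\noindent\textsc{Proof of Theorem~\ref{maintheo}.} Write $u=W_Af$ and $v=W_B\bar g$. Then $H_Au=Hf$, and $H_Bv$ is the entrywise conjugate of $Hg$. Since $|\omega|=\kappa(A,B)$, part (b) follows from \eqref{keyid} and \eqref{Lambdabd}.

For part (a), let the range of $\Pi$ be spanned by the $W_Ae_{\alpha_\ell}$, $1\le\ell\le L$, and that of $\Pi'$ by the $W_B\overline{e_{\beta_j}}$, $1\le j\le M$. Choose orthonormal bases $\{f_i\}$ of $\operatorname{span}\{e_{\alpha_\ell}\}$ and $\{g_j\}$ of $\operatorname{span}\{e_{\beta_j}\}$. By Lemma~\ref{keylemma},
$$
\tr(\Pi\Pi')=\sum_{i,j}|\langle W_Af_i,W_B\overline{g_j}\rangle|^2=\kappa(A,B)^2\sum_{i,j}|\Lambda(Hf_i,Hg_j)|^2 .
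$$
Let $V=\operatorname{span}\{e_{\alpha_\ell/\sqrt2}\}$ and $V'=\operatorname{span}\{e_{\beta_j/\sqrt2}\}$, with orthonormal bases $\{v_a\}$ and $\{v'_b\}$. By \eqref{rankone}, and because $H$ is an isometry, $\{Hf_i\}$ is an orthonormal system in $V\otimes V$ and $\{Hg_j\}$ is one in $V'\otimes V'$. The last sum is therefore at most the squared Hilbert--Schmidt norm of $\Lambda$ on $(V\otimes V)\times(V'\otimes V')$. In the product bases, this squared norm equals
$$
\sum_{a_2,b_2}\ \sum_{a_1,b_1}\Big|\big(v_{a_1}\otimes v'_{b_1},\;\Gamma(v_{a_2}\otimes v'_{b_2})\big)\Big|^2 .
$$
Each inner sum is at most $1$, by Bessel's inequality and the unitarity of $\Gamma$. There are at most $LM$ pairs $(a_2,b_2)$, which proves \eqref{traceineq}.

Finally, the squared operator norm of $\Pi\Pi'$ is at most its squared Hilbert--Schmidt norm, which is $\tr(\Pi\Pi')$. This gives \eqref{mainineq}.\qed

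\noindent\textsc{Proof of Theorem~\ref{hermtheo}.} Part (a) follows from \eqref{mainineq}, \eqref{dictionary} and \eqref{kappacalc}.

For part (b), put unit masses at $x_\ell=(\ell,0,\dots,0)$, $1\le\ell\le L$, to form $\tau$, and at $\xi_j=(2\pi j,0,\dots,0)$, $1\le j\le M$, to form $\sigma$. As $t\to0$, formula \eqref{mehlerreal} gives
$$
\|\hat\tau_0\|_t^2=b_t^2(L+o(1)),\qquad\|\hat\sigma_{\pi/2}\|_t^2=b_t^2(M+o(1)).
$$
By \eqref{mehler} with $w=ie^{-t}$,
$$
\langle\hat\tau_0,\hat\sigma_{\pi/2}\rangle_t=\sum_{\ell,j}K_{ie^{-t}}(x_\ell,\xi_j)=\big(\pi(1+e^{-2t})\big)^{-q/2}\sum_{\ell,j}\big(e^{ix_\ell\cdot\xi_j}+o(1)\big)=b_t^2\,\kappa_t(\pi/2)\,(LM+o(1)).
$$
This proves (b).

For part (c), we use Dirac combs. The Poisson summation formula gives
$$
y_k:=\sum_{x\in h\ZZ^q}\psi_k(x)=\frac{(2\pi)^{q/2}}{h^q}(-i)^{|k|}\sum_{\xi\in(2\pi/h)\ZZ^q}\psi_k(\xi).
$$
Thus $y$ is the moment sequence of one positive comb at the angle $0$, and of another at the angle $\pi/2$. Let $p$ be either of the two spacings, so that $\sqrt t\le p\le2\pi/\sqrt t$. The kernel \eqref{mehlerreal} is positive, and $\sum_{x\in p\ZZ^q}\exp(-|x|^2/(2\sinh t))\le c$. Hence, for every $X\subseteq p\ZZ^q$,
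\begin{equation}\label{comb}
b_t^2\sum_{x\in X}\varphi_t(x)^2\le\Big\|\Big(\sum_{x\in X}\psi_k(x)\Big)_k\Big\|_t^2\le c\,b_t^2\sum_{x\in X}\varphi_t(x)^2 .
\end{equation}
This is first obtained for finite $X$, and the upper bound then gives convergence for infinite $X$.

Since $\sum_{j\in\ZZ}e^{-aj^2}$ is comparable to $1+a^{-1/2}$ for all $a>0$, the sum of $\varphi_t$ over $p\ZZ^q$ is at most $c$ times the sum of $\varphi_t^2$. Moreover, $\varphi_t(x)\le e^{-\rho^2/5}$ when $|x|>\rho/\sqrt t$ and $t\le1$. By \eqref{comb}, restricting either comb to the ball $|x|\le\rho/\sqrt t$ changes its moment sequence by at most $ce^{-\rho^2/10}\|y\|_t$. For $\rho\ge1$, the restricted comb has at most $(c\rho/(p\sqrt t))^q$ atoms. Choosing $\rho$ large in terms of $q$ and $\epsilon$ proves (c).\qed

\noindent\textsc{Proof of Theorem~\ref{exacttheo}.} Let $N=2m+d$, and let $\PP_r$ denote the polynomials in $q$ variables of degree at most $r$. We construct a bilinear form of rank at most $L$, and then exhibit an invertible block triangular matrix of its values, of size at least $\dim\PP_m/M$.

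\emph{Step 1: the bilinear form.} By \eqref{genfun},
$$
\sum_k\hat\tau_\theta(k)\frac{z^k}{\sqrt{k!}}=\exp(-e^{-2i\theta}z\cdot z/2)F(z),\qquad\sum_k\hat\sigma_\phi(k)\frac{z^k}{\sqrt{k!}}=\exp(-e^{-2i\phi}z\cdot z/2)G(z),
$$
where $F$ and $G$ are sums of at most $L$ and $M$ exponentials. Since $e^{-2i\theta}\neq e^{-2i\phi}$, we may rescale $z$ by a nonzero complex number so that $F$ and $e^{z\cdot z/2}G$ have the same Taylor polynomial of degree $N$.

Write $F(z)=\int e^{z\cdot x}d\mu(x)$ and $G(z)=\int e^{z\cdot x}d\nu(x)$, where $\mu$ is $L$-atomic and $\nu$ is $M$-atomic, and regard $\mu$ and $\nu$ as functionals on polynomials. By hypothesis, $G$ has a nonzero Taylor coefficient of degree at most $d$, so $\nu$ does not vanish on $\PP_d$. Let $\Delta=\sum\partial_i^2$. Since $e^{\Delta/2}e^{z\cdot x}=e^{z\cdot z/2}e^{z\cdot x}$, comparing coefficients gives $\mu(P)=\nu(e^{\Delta/2}P)$ for $P\in\PP_N$.

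For polynomials $P$ and $Q$ of any degree, define
$$
\B(P,Q)=\mu\big((e^{-\Delta/2}P)(e^{-\Delta/2}Q)\big).
$$
This form has rank at most $L$. Wick's formula states that
$$
e^{\Delta/2}\big((e^{-\Delta/2}P)(e^{-\Delta/2}Q)\big)=\sum_{j\in\ZZ_+^q}\frac{\partial^jP\,\partial^jQ}{j!}.
$$
It is verified by taking $P=e^{z\cdot x}$, $Q=e^{w\cdot x}$ and comparing coefficients. Hence
\begin{equation}\label{wick}
\B(P,Q)=\sum_j\frac{\nu(\partial^jP\,\partial^jQ)}{j!}\qquad\text{if }\deg P+\deg Q\le N .
\end{equation}

\emph{Step 2: a filtration.} For $0\le r\le m+1$, let
$$
\F_r=\big\{Q\in\PP_m:\ \nu(T\,\partial^iQ)=0\ \text{ for all }|i|<r\text{ and all }T\in\PP_{m+d-|i|}\big\}.
$$
These spaces decrease, and $\F_0=\PP_m$. If $Q\in\PP_m$ is nonzero, then some $\partial^iQ$ with $|i|\le m$ is a nonzero constant. Since $\nu$ does not vanish on $\PP_d$, it follows that $\F_{m+1}=\{0\}$.

Fix $r\le m$. Choose $M$ polynomials in $\PP_{m+d-r}$ whose restrictions to the support of $\nu$ span the restrictions of all of $\PP_{m+d-r}$. Each chosen polynomial $T$ defines a linear map
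\begin{equation}\label{graded}
\F_r\ni Q\longmapsto\big(\nu(T\,\partial^iQ)\big)_{|i|=r},
\end{equation}
and the common kernel of these $M$ maps is $\F_{r+1}$. So for one of the chosen polynomials, say $T_r$, the rank $n_r$ of \eqref{graded} satisfies $Mn_r\ge\dim\F_r-\dim\F_{r+1}$. Summing over $r$, we obtain
\begin{equation}\label{ranksum}
M\sum_{r=0}^mn_r\ge\dim\PP_m=\binom{m+q}q .
\end{equation}

\emph{Step 3: triangularity.} Let $Q\in\F_r$ and $P=\sum p_jx^j\in\PP_r$. Then $\deg P+\deg(T_rQ)\le N$, so \eqref{wick} and the Leibniz rule give
$$
\B(P,T_rQ)=\sum_{|j|\le r}\ \sum_{i\le j}\frac1{i!\,(j-i)!}\,\nu\big(\partial^jP\;\partial^{j-i}T_r\;\partial^iQ\big).
$$
The factor $\partial^jP\,\partial^{j-i}T_r$ has degree at most $(r-|j|)+(m+d-r)\le m+d-|i|$. Every term with $|i|<r$ therefore vanishes, by the definition of $\F_r$. In the remaining terms, $i=j$ and $|j|=r$. Thus
\begin{equation}\label{top}
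\B(P,T_rQ)=\sum_{|j|=r}p_j\,\nu(T_r\,\partial^jQ).
\end{equation}
By the definition of $n_r$, there are $P_{r,a}\in\PP_r$ and $Q_{r,a}\in\F_r$, $1\le a\le n_r$, with $\B(P_{r,a},T_rQ_{r,b})=\delta_{a,b}$. By \eqref{top}, $\B(P_{r',a},T_rQ_{r,b})=0$ whenever $r'<r$. The matrix $[\B(P_{r',a},T_rQ_{r,b})]$ is therefore block triangular, with identity blocks on the diagonal. Its rank is $\sum n_r$, and this cannot exceed $L$. Together with \eqref{ranksum}, this proves \eqref{exactineq}.

\emph{Step 4: the examples.} Let $q=1$. Let $x_\ell$ and $w_\ell$ be the nodes and weights of the $(m+1)$-point Gauss quadrature formula for the weight $e^{-x^2/2}$. Put $\tau=\sum w_\ell e^{x_\ell^2/2}\delta_{x_\ell}$ and $\sigma=\sqrt{2\pi}\,\delta_0$. For $k\le2m+1$,
$$
\hat\tau_0(k)=\int_\RR\psi_k(x)\,dx=\hat\sigma_{\pi/2}(k),
$$
and this value is nonzero for $k=0$. It is zero for odd $k$, so we also have $\hat\sigma_0(k)=\hat\tau_{\pi/2}(k)$ for $k\le 2m+1$. In dimension $q$, take the tensor product of $j$ copies of the first relation and $q-j$ copies of the second. Finally, $(m+1)^q\le q!\binom{m+q}q$.\qed

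\noindent\textsc{Proof of Theorem~\ref{splittheo}.} With \eqref{nucineq} available, the argument follows the standard pattern for stable sparse recovery, as in \cite{DET}.

The constraint set in \eqref{program} is weakly closed. The objective is weakly lower semicontinuous, dominates $\sum\|v_j\|$, and is finite at the feasible point $(u_j)$. Hence a solution $(u_j^*)$ exists. Put
$$
h_j=u_j^*-u_j,\qquad X_j=H_{A_j}u_j,\qquad Z_j=H_{A_j}h_j,\qquad D^2=\sum_j\|h_j\|^2,\qquad Z=\sum_j\|Z_j\|_*<\infty.
$$
Since $\|\sum h_j\|\le2\epsilon$, inequality \eqref{nucineq} gives
$$
D^2\le4\epsilon^2+\sum_{i\ne j}|\langle h_i,h_j\rangle|\le4\epsilon^2+\kappa Z^2,\qquad\text{so that}\quad D\le2\epsilon+\sqrt\kappa\,Z .
$$
Next, \eqref{mirsky}, applied to $X_j$ and $-Z_j$, gives
$$
\|X_j+Z_j\|_*\ge\|X_j\|_*-2\sum_{i>L_j}s_i(X_j)+\|Z_j\|_*-2\sum_{i\le L_j}s_i(Z_j).
$$
Because $H_{A_j}$ is an isometry into the Hilbert--Schmidt class, the last sum is at most $\sqrt{L_j}\,\|h_j\|$. We add these inequalities over $j$ and use $\sum\|X_j+Z_j\|_*\le\sum\|X_j\|_*$. The result is $Z\le2E+2\sqrt L\,D$. Combining the two bounds yields \eqref{splitbd}. The final assertions follow from \eqref{rankone}.\qed

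\section{Application to counting and locating point-masses in several domains}\label{applsect}

We first return to the data \eqref{data}. As in \cite{CM}, we allow each $\tau_j$ to be contaminated by a measure of bounded total variation, and we use only finitely many moments.

\begin{corollary}\label{noisycor}
For $j=1,\dots,J$, let $\tau_j$ be an $L_j$-atomic measure on $\RR^q$ and $\tau_j^c$ a finite complex measure on $\RR^q$. Let $\eta$ and $V$ be the sums of the total variations of the $\tau_j^c$ and of the $\tau_j+\tau_j^c$, respectively. Let $t>0$ and $L=\sum L_j\ge1$, and assume that $16L\,\kappa_t(\theta_i-\theta_j)\le1$ for $i\ne j$. Let
$$
y_k=\sum_j\widehat{(\tau_j+\tau_j^c)}_{\theta_j}(k)+\epsilon_k\quad\text{for }|k|\le N,\qquad y_k=\epsilon_k=0\quad\text{for }|k|>N.
$$
Solve \eqref{program} with $Y=\T_ty$, $A_j=A_{\theta_j}$, and any $\epsilon\ge\|(\epsilon_k)\|_t+2^{q/4}b_te^{-tN/4}V$. Write the solution as $u_j^*=\T_ty_j^*$. Then
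$$
\big\|y_j^*-\widehat{(\tau_j)}_{\theta_j}\big\|_t\le4\epsilon+2b_t\eta,\qquad j=1,\dots,J.
$$
\end{corollary}

\noindent\textsc{Proof.} Let $u_j=\T_t\widehat{(\tau_j+\tau_j^c)}_{\theta_j}$. For $x\in\RR^q$, formula \eqref{mehlerreal} gives
$$
\sum_{|k|>N}e^{-t|k|}\psi_k(x)^2\le e^{-tN/2}b_{t/2}^2\le2^{q/2}e^{-tN/2}b_t^2 .
$$
Hence $\|Y-\sum u_j\|\le\epsilon$. By \eqref{rankone} and \eqref{mehlerreal}, a unit mass at a real point has a Hankel matrix of rank one and norm at most $b_t$. The Hankel matrices of the contaminations thus have total trace norm at most $b_t\eta$, and \eqref{mirsky} gives $E\le b_t\eta$. Now \eqref{splitbd}, with $\kappa=1/(16L)$, yields $\|u_j^*-u_j\|\le4\epsilon+b_t\eta$. Removing $\tau_j^c$ from $u_j$ costs at most another $b_t\eta$.\qed

Here $b_t$ is the norm of the moments of a unit mass at the origin, so it is the natural unit of error. For spatial and Fourier data with $t=n^{-2}$, $n\ge1$, the condition on $L$ holds whenever $L\le n^q/16$. The truncation term is negligible once $N$ is a large multiple of $n^2$, the multiple growing logarithmically with $V$ and with the desired precision.

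After the known phases are removed, each $y_j^*$ can be passed to any single-domain method. For instance, the isolation operator of \cite{CM} uses only the moments with $|k|\le n^2$. By the Cauchy--Schwarz inequality, an error $\delta$ in the norm $\|\cdot\|_t$ changes its output by at most $e\,n^{-q}b_t\delta\le c\,\delta/b_t$ in the uniform norm. Thus a well separated group of masses can be located by thresholding, however tightly the masses in the other domains are clustered.

If all moments are known exactly, there is no contamination, and $4\kappa L<1$, then no group needs to be separated. Theorem~\ref{splittheo} returns each $u_j=W_{A_j}\sum_\ell c_\ell e_{\alpha_\ell}$ exactly. By \eqref{rankone} and the linear independence of the $e_\alpha$, the rank of $H_{A_j}u_j$ is the number of masses in $\tau_j$. The $\alpha_\ell$ are precisely the points $\alpha$ for which $e_{\alpha/\sqrt2}$ lies in the range of this matrix. They determine the locations, and the coefficients then solve a linear system.

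For uniqueness alone, finitely many exact moments are enough, whatever the number of masses.

\begin{corollary}\label{uniquecor}
Let $L\ge M\ge1$, let $\theta-\phi\notin\pi\ZZ$, and let $m$ satisfy $\binom{m+q}q>4LM$. Then a pair $(\tau,\sigma)$, with $\tau$ $L$-atomic and $\sigma$ $M$-atomic, is determined among all such pairs by
$$
\hat\tau_\theta(k)+\hat\sigma_\phi(k),\qquad|k|\le\max(2L-1,\ 2M-1+2m).
$$
\end{corollary}

\noindent\textsc{Proof.} Two pairs with the same data yield a $2L$-atomic $\tau'$ and a $2M$-atomic $\sigma'$ such that $\hat\tau'_\theta=\hat\sigma'_\phi$ in the stated range. By Lagrange interpolation, a nonzero $r$-atomic measure has a nonzero moment of degree at most $r-1$. If $\sigma'\ne0$, then Theorem~\ref{exacttheo} with $d=2M-1$ gives $4LM\ge\binom{m+q}q$, a contradiction. Hence $\sigma'=0$. The moments of $\tau'$ then vanish up to degree $2L-1$, so $\tau'=0$.\qed

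One may take $m=\lceil(4q!LM)^{1/q}\rceil$. For fixed $q\ge3$, degree $(2+o(1))L$ therefore determines any $L$ point-masses together with any $L$ plane waves. Degree $2L-1$ is needed even without plane waves, as collinear masses show.

Lastly, Theorem~\ref{maintheo} limits the error that can be made about the width of a Gaussian sum, which is the simplest model for the size of a cell. Let $u\ne0$ and $v$ be linear combinations of $L$ translates of $\exp(-|x|^2/(2a^2))$ and of $M$ translates of $\exp(-|x|^2/(2b^2))$, where $a,b>0$. If $\|u-v\|\le\epsilon\|u\|$ with $\epsilon<1$, then their squared correlation is at least $1-\epsilon^2$, and \eqref{mainineq} gives
$$
LM\ge(1-\epsilon^2)\Big(\frac{a^2+b^2}{2ab}\Big)^q .
$$
For a fixed ratio $a/b\ne1$, this bound grows exponentially with the dimension, whatever the centers and coefficients may be.

\section{Final remarks}\label{remarksect}

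Inequality \eqref{mainineq} does not extend to arbitrary pairs of windows. For $q=1$, the largest squared correlation of $\psi_1$ with a time-frequency shift of $\psi_0$ is $1/e$. Yet $\psi_1$ is a limit of linear combinations of two such shifts, and $2/e<1$.

Our stability statements concern the moments of each group of masses. The individual locations and coefficients within a tight cluster remain ill-conditioned, as they are in a single domain. The program \eqref{program} is posed in infinite dimensions, and we have not analyzed its discretization.

Two questions are left open. When $LM\kappa^2\ge1$, Theorem~\ref{maintheo} gives no lower bound for the angle between the two spans, and it would be interesting to find the sharp one. Also, for $q=1$ our examples of equality in \eqref{exactineq} have $L=1$ or $M=1$. We do not know whether in one dimension the product bound can be strengthened to an additive bound $L+M\ge cm$, in analogy with Tao's uncertainty principle for groups of prime order \cite{Tao}.

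\end{document}
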